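# Exact Efficiency Bounds for Differentially Private Confidence Intervals in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, including the constant, how short a private confidence interval for one coefficient of a sparse linear model with Gaussian errors can be. Under $\mu$-Gaussian differential privacy, we identify a private analogue of the Fisher information and derive from it a lower bound on the length whenever $n\mu\to\infty$. We then construct an interval with asymptotically exact coverage that needs no sparsity of the precision matrix, no boundedness of the covariates, and no private estimate of a nuisance parameter. Its length matches the lower bound whenever the least favorable direction is nearly sparse, as for Gaussian designs with a sparse precision column. The match includes the critical regime $\mu\asymp n^{-1/2}$, where sampling error and privacy noise are comparable. Under stronger conditions the same constant is attained in polynomial time. For $(\varepsilon,\delta)$-differential privacy we obtain the optimal constant on both sides of the critical regime, using $\delta=0$.

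## 1 Introduction

An analyst who publishes a regression coefficient from confidential records must also report its uncertainty. Differential privacy (Dwork et al., 2006) protects the records by randomizing the output, which lengthens the confidence interval. To choose a privacy budget, the analyst needs to know how much of this lengthening is unavoidable. A rate with unspecified constants does not answer that question.

We study it for $n$ independent records from the model
$$y=x^\top\beta+e,\qquad e\sim N(0,\sigma^2),$$
where $\beta\in\mathbb R^p$ has at most $s$ nonzero entries and $p$ may far exceed $n$. The target is one coordinate $\beta_j$. Write $\Sigma=\mathbb Exx^\top$ and $\Omega=\Sigma^{-1}$, and let $w_j$ be the $j$th column of $\Omega$.

Without privacy, the debiased Lasso has standard error $\sigma(\Omega_{jj}/n)^{1/2}$ when $s\log p=o(\sqrt n)$ (Zhang and Zhang, 2014; van de Geer et al., 2014). Javanmard and Montanari (2014) showed that $w_j$ need not be sparse. Cai and Guo (2017) showed that the restriction on $s$ is essentially necessary.

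The closest private result is Theorem 2 of Cai, Li, Xia and Zhang (2026), whom we call CLXZ. They estimate $\beta$ and $w_j$ privately and obtain an $(\varepsilon,\delta)$-private interval with nominal coverage and the non-private length. They assume bounded covariates and bounded $\|\beta\|_2$. With $s_0=\max(s,\|w_j\|_0)$, their conditions include
$$s_0\log p\,\log n=o(\sqrt n),\qquad \frac{s_0^2\log^2p\,\log(1/\delta)\log^7n}{\varepsilon^2}=o(n^{3/2}),\qquad \frac{\log(1/\delta)\log^3n}{\varepsilon^2}=o(\sqrt n).\tag{1}$$
The last condition, inherited from their Theorem 1, forces $\varepsilon\gg n^{-1/4}$. Zhang et al. (2024) and Shen et al. (2025) use similar constructions for federated and quantile regression. Asi et al. (2025) and Brown et al. (2026) study private estimation of one coordinate of a larger model. Smith (2011) proved asymptotic efficiency when the privacy noise is negligible, and Steinberger (2024) developed an efficiency theory for local privacy. We know of no exact bound for our problem when central privacy has a first-order cost.

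Our contributions are as follows.

1. We define a private Fisher information and prove a lower bound on interval length, with an explicit constant, for all $\mu$-Gaussian differentially private procedures (Theorem 1).
2. We construct an interval that attains this constant (Theorem 2). It requires only $n\mu\to\infty$ and $\omega s\log p=o(\sqrt n+1/\mu)$, where $\omega\to\infty$ arbitrarily slowly. Its computation enumerates supports. Theorem 3 gives a polynomial-time version under stronger conditions.
3. With Laplace noise, we recover the conclusion of CLXZ for Gaussian errors with $\delta=0$ and arbitrary $w_j$, as soon as $n\varepsilon^2\to\infty$. We also find the optimal constant when $n\varepsilon^2\to0$ (Theorem 4).

Several ingredients have precedents. Clipped scores, and the variational problem that selects the clipping level, come from robust statistics (Huber, 1965; Krasker, 1980; Rieder, 1994). Canonne et al. (2019) proved that noisy clipped likelihood ratios are optimal up to constants for private tests of simple hypotheses. Our lower bound sharpens their splitting into a Hellinger part and a total variation part. Min–max criteria built from truncated loss differences appear in Audibert and Catoni (2011) and Baraud et al. (2017). Hung (2026) uses, for signal detection, the fact that optimizing over sparse directions preserves sensitivity. Bellec and Zhang (2023) analyze debiased estimators through Poincaré-type inequalities.

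*Notation.* $\mathbb P_n$ is the sample average, $\mathbf 1_j$ is the $j$th unit vector, and $[u]_c$ is the projection of $u$ onto $[-c,c]$. We write $\mathcal A=\{a\in\mathbb R^p:a_j=1\}$, and $N(b)$ is the number of nonzero entries of $b$ outside coordinate $j$. The level $\alpha\in(0,1)$ is fixed, $\Phi$ is the standard normal distribution function, and $z=\Phi^{-1}(1-\alpha/2)$. The quantities $p\ge2$ and $s\ge1$, the privacy parameters and the data distribution may depend on $n$.

## 2 Preliminaries

Two datasets are neighbors if they differ in one record. The *sensitivity* of a real statistic is its largest change between neighbors.

**Definition 1** (Dwork et al., 2006; Dong et al., 2022). An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if, for all neighbors $D,D'$ and all events $E$,
$$\mathbb P(\mathcal M(D')\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(D)\in E)+\delta .$$
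It is $\mu$-GDP (Gaussian differentially private) if, for all such $D,D',E$,
$$\Phi^{-1}\{\mathbb P(\mathcal M(D')\in E)\}\le\Phi^{-1}\{\mathbb P(\mathcal M(D)\in E)\}+\mu .$$

GDP is the exact guarantee of the Gaussian mechanism, which CLXZ use for their debiased estimator. Appendix B lists the standard facts that we need. Our privacy statements hold for all datasets. Our statistical statements use two conditions, with known constants $L\ge1$ and $c_0>0$.

**Condition 1.** We have $\Sigma\succeq L^{-1}I$ and $\|u^\top x\|_{\psi_2}\le L\|u\|_2$ for all $u$. The error $e\sim N(0,\sigma^2)$ is independent of $x$, and $L^{-1}\le\sigma\le L$.

**Condition 2.** We have $\|\beta\|_0\le s$ and $|\beta_j|\le c_0$.

An interval $I_j$ *attains length* $\ell_n$ if $\mathbb P(\beta_j\in I_j)\ge1-\alpha-o(1)$ and $\mathbb P(|I_j|\le\ell_n)\to1$, uniformly over $\beta$ in Condition 2. We put
$$r=n^{-1/2}+(n\mu)^{-1},\qquad \kappa=4/(n\mu^2).$$
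The order $r$ is the usual one for a private scalar parameter. Our subject is the constant in front of it.

## 3 Differentially Private Efficiency Bound

Let $U_a=e\,a^\top x$, so that $U_a/\sigma^2$ is the score for moving $\beta$ in direction $a$. Define the *private information*
$$\mathcal I(a)=\sigma^{-4}\min_g\Big\{n\,\mathbb E(U_a-g)^2+\frac{n^2\mu^2}{4}(\mathbb E|g|)^2\Big\},\qquad \mathcal I_k=\min_{a\in\mathcal A,\ \|a\|_0\le k}\mathcal I(a),\tag{2}$$
where $g$ ranges over functions of $(x,e)$. The part $U_a-g$ of a perturbation is hidden by sampling error. The part $g$ is produced by replacing records, and is hidden by privacy. Let $H_c(u)=u^2-(|u|-c)_+^2$.

**Lemma 1.** *Assume Condition 1.*

*(a) For $a\ne0$, let $c(a)$ solve $\kappa c=\mathbb E(|U_a|-c)_+$. The minimum over $g$ is attained at $g=U_a-[U_a]_{c(a)}$, and*
$$\sigma^4\mathcal I(a)/n=\mathbb E\big(U_a[U_a]_{c(a)}\big)=\max_{c\ge0}\{\mathbb EH_c(U_a)-\kappa c^2\}.$$

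*(b) We have $\mathcal I(a)\asymp\|a\|_2^2/r^2$. Uniformly in $a$, $\mathcal I(a)\sim na^\top\Sigma a/\sigma^2$ if $n\mu^2\to\infty$, and $\mathcal I(a)^{1/2}\sim n\mu\,\mathbb E|U_a|/(2\sigma^2)$ if $n\mu^2\to0$.*

*(c) Let $\|w_j\|_0\le s$. If $n\mu^2\to\infty$, then $\mathcal I_s\sim\mathcal I_p$. For every $\mu$, we have $\mathcal I_s=\mathcal I_p=\mathcal I(w_j/\Omega_{jj})$ if*
$$\mathbb E(x_l\mid w_j^\top x)=0\quad\text{for all }l\ne j.\tag{3}$$

Every centered Gaussian design satisfies (3). For such a design,
$$\mathcal I_p=\frac{n}{\sigma^2\Omega_{jj}}\,\mathbb E(\zeta[\zeta]_c),\qquad 4c=n\mu^2\,\mathbb E(|\zeta|-c)_+,\tag{4}$$
where $\zeta$ is a product of two independent standard normal variables. The fraction of Fisher information that survives is therefore a universal function of $n\mu^2$.

**Theorem 1** (Lower bound). *For each $n$, fix a design and a value of $\sigma$ satisfying Condition 1, and let $n\mu\to\infty$. For every $\mu$-GDP estimator $\hat\theta$ and every $u>0$,*
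$$\liminf_{n\to\infty}\ \sup_\beta\ \mathbb P_\beta\big(|\hat\theta-\beta_j|\ge u\,\mathcal I_s^{-1/2}\big)\ge2\Phi(-u),$$
*where the supremum is over Condition 2. Consequently, if a $\mu$-GDP interval attains length $\ell_n$, then $\ell_n\ge(2-o(1))\,z\,\mathcal I_s^{-1/2}$.*

The bound applies even to procedures that know $\sigma$, $s$ and the law of $x$.

## 4 Differentially Private Confidence Interval

Lemma 1 suggests releasing a noisy average of the clipped score $[e\,a^\top x]_c$. This score involves the unknown vectors $\beta$ and $a$, and estimating them privately is what produces the second condition in (1). We release instead the value of a game whose players choose these vectors.

Fix a small $\eta>0$. Let $\mathcal C$ be the grid $\eta,\eta(1+\eta),\eta(1+\eta)^2,\dots$, stopped at its first element above $1/\eta$. For $c\in\mathcal C$, let $\psi_c$ be the odd function whose derivative equals $1$ on $[0,c]$, decreases linearly to $0$ on $[c,(1+2\eta)c]$, and vanishes afterwards. Then $\|\psi_c\|_\infty=(1+\eta)c$.

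For a constant $t>0$, a penalty $\lambda>0$ and a bounded function $\varphi$, consider the payoff
$$\mathbb P_n\,\varphi\Big(\frac{(y-x^\top b)^2-(y-x^\top b')^2}{4t}\Big)+\lambda N(b)-\lambda N(b'),\qquad b_j=\theta-t,\quad b'_j=\theta+t.\tag{5}$$
Let $Z[\varphi](\theta)$ be the average of its two values $\inf_b\sup_{b'}$ and $\sup_{b'}\inf_b$. This statistic has three useful properties.

- One record changes the payoff by at most $(\sup\varphi-\inf\varphi)/n$, uniformly in $b$ and $b'$. The same number bounds the sensitivity of $Z[\varphi](\theta)$.
- At $b=\beta-ta$ and $b'=\beta+ta$, the argument of $\varphi$ is exactly $U_a$.
- For odd $\varphi$, averaging the two orders of play cancels the bias from overfitting. This is why $w_j$ need not be sparse.

Put $h=r^{1/2}+\omega^{-1/8}$, $Z_c=Z[\psi_c]$ and $Z_c^+=Z[\psi_c+h\psi_c^2]$. To locate $\beta_j$ roughly, we also use
$$Q(\theta)=\inf_{b:\,b_j=\theta}\big[\mathbb P_n\min\{1,(y-x^\top b)^2\}+\lambda N(b)\big].$$
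These statistics are semialgebraic in the data, hence measurable. To *release a statistic at budget $m$* means to add $\xi/m$ times its sensitivity bound, where $\xi$ is a fresh standard normal variable.

**Algorithm 1** (Efficient private interval for $\beta_j$).

1. Draw $\upsilon\sim\mathrm{Unif}[1/2,1]$ and $\upsilon_c\sim\mathrm{Unif}[0,1]$, $c\in\mathcal C$, independently. Set $\lambda=\omega^{\upsilon}\log(p)/n$.
2. *Pilot.* Let $T(\theta)=|Z_\eta(\theta)|+\{Q(\theta)-\inf Q-h\}_+$. Draw $\tilde\theta$ from $n^{-1}\mathbb Z\cap[-c_0-1,c_0+1]$ with probability proportional to $\exp\{-\eta n\mu T(\theta)/12\}$.
3. *Slope and variance.* For each $c\in\mathcal C$, release
$$\frac{Z_c(\tilde\theta-h)-Z_c(\tilde\theta+h)}{2h}\qquad\text{and}\qquad\frac{Z_c^+(\tilde\theta)-Z_c(\tilde\theta)}{h},$$
each at budget $\eta\mu/(2|\mathcal C|)$. Let $\hat B_c$ and $\hat M_c$ be the absolute values of the results.
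4. *Clipping level.* Put $\nu_c=2(1+\eta)c/\{(1-2\eta)n\mu\}$. Let $\hat q_c$ be the $(1-\alpha)$ quantile of $|(\hat M_c/n)^{1/2}G_0+\nu_c\xi|/\hat B_c$, where $G_0$ is standard normal and independent of $\xi$. Let $\hat c$ minimize $(1+\eta\upsilon_c)\hat q_c$.
5. *Output.* With a fresh $\xi$, set $\hat\theta=\tilde\theta+\{Z_{\hat c}(\tilde\theta)+\nu_{\hat c}\xi\}/\hat B_{\hat c}$. Return $I_j=[\hat\theta-\hat q_{\hat c},\ \hat\theta+\hat q_{\hat c}]$.

**Lemma 2.** *For $\eta\le1/4$, Algorithm 1 is $\mu$-GDP.*

The next lemma shows that the game behaves like an average of clipped scores.

**Lemma 3** (Expansion of the game value). *Assume Conditions 1 and 2, and*
$$n\mu\to\infty,\qquad\omega\to\infty,\qquad\omega s\log p=o(\sqrt n+1/\mu).\tag{6}$$
*There is $t=t(L,\eta)>0$ such that the following holds conditionally on $\upsilon$, for $\upsilon$ in a set of probability tending to one. For each $c\in\mathcal C$ there is a nonrandom $a_c\in\mathcal A$ for which*
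$$B_c=\sigma^{-2}\mathbb E\{U_{a_c}\psi_c(U_{a_c})\}\asymp1,\qquad M_c=\mathbb E\psi_c(U_{a_c})^2\asymp1.$$
*With $\Delta=\theta-\beta_j$, uniformly over $|\Delta|\le h^{1/3}$,*
$$Z_c(\theta)=\mathbb P_n\psi_c(U_{a_c})-\{B_c+o_P(1)\}\Delta+o_P(r),\qquad Z_c^+(\theta)-Z_c(\theta)=h\{M_c+o_P(1)\}.\tag{7}$$
*For constants $\gamma,C>0$, uniformly over all $\theta$,*
$$\gamma\min(1,\Delta^2)-o_P(h)\le Q(\theta)-\inf Q\le C|\Delta|+o_P(h).\tag{8}$$

**Theorem 2** (Validity and efficiency). *There are constants $\eta_0,C_L>0$, depending only on $L$, with the following property. Let $\eta\le\eta_0$, take $t$ from Lemma 3, and assume (6). Uniformly over all distributions satisfying Conditions 1 and 2, the $\mu$-GDP interval of Algorithm 1 satisfies*
$$\mathbb P(\beta_j\in I_j)\to1-\alpha,\qquad \mathbb P\big\{|I_j|\le(1+C_L\eta)\,2z\,\mathcal I_p^{-1/2}\big\}\to1 .$$

Since the convergence is uniform, $\eta$ may tend to zero slowly. Theorems 1 and 2 then show that **the shortest attainable length is $(2+o(1))\,z\,\mathcal I_p^{-1/2}$ whenever $\mathcal I_s\sim\mathcal I_p$.** This covers both cases of Lemma 1(c). Because $\mathcal I^{1/2}$ is a norm, it also covers every design for which the minimizer defining $\mathcal I_p$ is within $o(1)$ of an $s$-sparse vector. Such a condition is needed only to compare the two bounds. It has a non-private counterpart, since $\sigma^2\Omega_{jj}/n$ can exceed the optimal variance when $w_j$ is dense (van de Geer, 2019).

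With $\omega=\log n$, the first condition in (1) already implies the sparsity requirement in (6). That requirement is close to necessary. For Gaussian designs with $s\le p^{\gamma}$ and $\gamma<1/2$, even non-private intervals have worst-case expected length at least of order $s\log(p)/n$ (Cai and Guo, 2017).

For smaller $s$, private nuisance estimates can replace the game.

**Theorem 3** (Polynomial time). *Assume Conditions 1 and 2, condition (3), $\|\beta\|_2\le c_0$ and $\|w_j\|_0\le s$, with $s$ known. Suppose that $n\mu\to\infty$ and*
$$\frac{s\log(np)\log n}{n}+\frac{s^2\log^4(np)\log^2n}{n^2\mu^2}=o(r).\tag{9}$$
*Then a $\mu$-GDP interval computed with polynomially many real operations satisfies the conclusions of Theorem 2.*

## 5 Pure and Approximate Differential Privacy

In this section, $r$ and $\mathcal I_k$ are evaluated at $\mu=\varepsilon$.

**Theorem 4.** *Run Algorithm 1 with $\mu=\varepsilon$ and with every $\xi$ standard Laplace. The result is $(\varepsilon,0)$-DP. Under the assumptions of Theorem 2, $\mathbb P(\beta_j\in I_j)\to1-\alpha$, and with probability tending to one*
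$$|I_j|\le(1+C_L\eta)\times\begin{cases}2z\,\sigma(\Omega_{jj}/n)^{1/2}&\text{if }n\varepsilon^2\to\infty,\\ 2\log(1/\alpha)\,\mathcal I_p^{-1/2}&\text{if }n\varepsilon^2\to0.\end{cases}$$
*Conversely, assume Condition 1, $n\varepsilon\to\infty$, $n\varepsilon^2\to0$ and $\delta=o(\varepsilon)$. If an $(\varepsilon,\delta)$-DP interval attains length $\ell_n$, then $\ell_n\ge(2-o(1))\log(1/\alpha)\,\mathcal I_s^{-1/2}$.*

The first case gives the non-private length under $\varepsilon\gg n^{-1/2}$, in place of the privacy conditions in (1). In the second case, for a centered Gaussian design with $\|w_j\|_0\le s$, the optimal length is
$$(2\pi+o(1))\,\frac{\sigma\,\Omega_{jj}^{1/2}\log(1/\alpha)}{n\varepsilon}.$$

## 6 Discussion

Under GDP, formula (2) gives the exact first-order cost of privacy for one sparse regression coefficient whenever $\mathcal I_s\sim\mathcal I_p$. Three limitations remain. First, our proofs use Gaussian errors, whereas CLXZ also allow sub-Gaussian errors. Second, their procedure runs in polynomial time, and we obtain polynomial time only under the conditions of Theorem 3. At $\mu\asymp n^{-1/2}$ these allow $s$ up to about $n^{1/4}$, against $n^{1/2}$ in Theorem 2. Third, under $(\varepsilon,\delta)$-DP with $n\varepsilon^2\asymp1$, our interval has exact asymptotic coverage, but we do not know the optimal constant.

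## Appendix A. Proofs

We argue along an arbitrary sequence of distributions, which gives uniformity. Unless stated otherwise, $C$ and $\gamma$ are positive constants that depend only on $(L,\eta,c_0)$ and may change between lines. By the Paley–Zygmund inequality, there is $\gamma_0=\gamma_0(L)>0$ such that
$$\mathbb P(|a^\top x|\ge\gamma_0\|a\|_2)\ge\gamma_0\quad\text{for all }a.\tag{10}$$
In particular, $\mathbb E|U_a|\asymp(\mathbb EU_a^2)^{1/2}\asymp\|a\|_2$.

### A.1 Proofs for the efficiency bound

**Proof of Lemma 1.** (a) We have $H_c(u)=\min_g\{(u-g)^2+2c|g|\}$ and $\kappa^{-1}(\mathbb E|g|)^2\ge2c\,\mathbb E|g|-\kappa c^2$. Hence, for all $g$ and $c$,
$$\mathbb E(U_a-g)^2+\kappa^{-1}(\mathbb E|g|)^2\ge\mathbb EH_c(U_a)-\kappa c^2 .$$
Equality holds at $c=c(a)$ and $g=U_a-[U_a]_c$. There the common value is
$$\mathbb E[U_a]_c^2+\kappa c^2=\mathbb E(U_a[U_a]_c).\tag{11}$$

(b) Take $g=0$ or $g=U_a$ for an upper bound. Use $\mathbb E|U_a|\le\{\mathbb E(U_a-g)^2\}^{1/2}+\mathbb E|g|$ for a lower bound. This gives
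$$\frac{\mathbb E|U_a|}{n^{-1/2}+2/(n\mu)}\le\sigma^2\mathcal I(a)^{1/2}\le\min\big\{(n\mathbb EU_a^2)^{1/2},\ n\mu\,\mathbb E|U_a|/2\big\},$$
which proves the first and third claims. If $n\mu^2\to\infty$ and $\|a\|_2=1$, the optimal $g$ satisfies $\mathbb E|g|\le C/(\sqrt n\mu)\to0$ and $|g|\le|U_a|$. Thus $\mathbb Eg^2\le(\mathbb E|g|\,\mathbb E|U_a|^3)^{1/2}\to0$, which proves the second claim.

(c) The vector $\bar a=w_j/\Omega_{jj}$ minimizes $a^\top\Sigma a$ on $\mathcal A$, with value $1/\Omega_{jj}$. With (b), this gives the first claim. Under (3), $\mathbb E(U_a\mid w_j^\top x,e)=U_{\bar a}$ for all $a\in\mathcal A$. Conditional expectation contracts both norms in (2), so $\mathcal I(\bar a)\le\mathcal I(a)$. ∎

**Proof of Theorem 1.** Let $a$ attain $\mathcal I_s$ and put $\tau=2u\,\mathcal I_s^{-1/2}$. By Lemma 1(b), $\|a\|_2=O(1)$ and $\tau=O(r)$. Let $P_0$ and $P_1$ be the laws of one record under an arbitrary $\beta$ and under $\beta+\tau a$. We claim that, for every $\mu$-GDP algorithm $\mathcal M$ and every event $E$,
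$$P_0^n(\mathcal M\in E)+P_1^n(\mathcal M\notin E)\ge2\Phi(-u)-o(1).\tag{12}$$
Passing to subsequences, we may assume that $\mu$ is bounded away from zero or tends to zero.

Suppose first that $\mu$ is bounded away from zero. Given the design matrix $X$, every test has total error at least $2\Phi\{-\tau\|Xa\|_2/(2\sigma)\}$. By Lemma 1(b), $\tau\|Xa\|_2/(2\sigma)\to u$ in probability, and (12) follows.

Now let $\mu\to0$. With $e$ denoting the error under $P_0$, put
$$f=[U_a]_{c(a)}/\sigma^2,\qquad g=U_a/\sigma^2-f,\qquad m_1^2=n\tau^2\mathbb Ef^2,\qquad m_2=n\mu\tau\,\mathbb E|g|/2 .$$
Then $m_1^2+m_2^2=4u^2$, and we may assume that $m_1$ and $m_2$ converge. By symmetry, $\mathbb Ef=0$. By (11), $\mathcal I_s\ge4\|f\|_\infty^2/\mu^2$, so $\tau\|f\|_\infty\le u\mu\to0$. Hence $P_*=(1+\tau f)P_0$ is a probability measure for large $n$. Expanding the logarithm and applying Lindeberg's theorem shows that $\log(dP_*^n/dP_0^n)$ is asymptotically $N(-m_1^2/2,m_1^2)$ under $P_0^n$.

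Taylor expansion of the Gaussian density in $L^1$ gives $\mathbb E|dP_1/dP_0-1-\tau U_a/\sigma^2|=O(\tau^2)$. Since $n\mu\tau^2=O\{\mu+(n\mu)^{-1}\}\to0$,
$$n\mu\,\mathrm{TV}(P_*,P_1)=m_2+o(1).$$
Take the Markov kernel of a maximal coupling of $P_*$ with $P_1$. Apply it to each record of $D$ to obtain $D'$, and let $H$ be the number of records that change. If $D\sim P_*^n$, then $D'\sim P_1^n$. If $D\sim P_0^n$, then $H$ is binomial with mean at most $n\,\mathrm{TV}(P_*,P_1)/(1-u\mu)$. The variance of $\mu H$ is then $O(\mu)$, so $\mu H\le m_2+o_P(1)$.

Fix $(D,D')$ and let $\pi_0=\mathbb P(\mathcal M(D)\in E)$. Applying Definition 1 $H$ times gives
$$\mathbb P(\mathcal M(D')\notin E)\ge\pi_1:=1-\Phi\{\Phi^{-1}(\pi_0)+\mu H\}.$$
The numbers $\pi_0$ and $\pi_1$ are the errors of a test of $N(0,1)$ against $N(\mu H,1)$. Therefore $\pi_0+\ell\pi_1\ge\Psi(\ell,\mu H)$ for every $\ell>0$, where
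$$\Psi(\ell,m)=\mathbb E\min\{1,\ \ell\exp(mG_0-m^2/2)\}$$
is the smallest weighted error of such a test. The function $\Psi$ is bounded, continuous and nonincreasing in $m$.

Take $\ell=(dP_*^n/dP_0^n)(D)$ and integrate with $D\sim P_0^n$. The left side of (12) is at least $\mathbb E\Psi(\ell,\mu H)$. In the limit, the two independent Gaussian exponents add and have total variance $m_1^2+m_2^2=4u^2$. Thus
$$\liminf\mathbb E\Psi(\ell,\mu H)\ge\mathbb E\min\{1,\exp(2uG_0-2u^2)\}=2\Phi(-u).$$
This proves (12).

Fix an integer $K$. The vectors $k\tau a$, $0\le k\le K$, satisfy Condition 2 for large $n$. Apply (12) to each consecutive pair with $E=\{\hat\theta>(k+1/2)\tau\}$, and add the inequalities:
$$\sum_{k=0}^K\mathbb P_{k\tau a}\big(|\hat\theta-k\tau|\ge\tau/2\big)\ge2K\Phi(-u)-o(1).\tag{13}$$
Divide by $K+1$, and let $n\to\infty$ and then $K\to\infty$. For the claim about intervals, apply this bound to the midpoint with any $u<z$, for which $2\Phi(-u)>\alpha$. ∎

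### A.2 Proofs for the confidence interval

**Proof of Lemma 2.** The score $T(\theta)$ has sensitivity at most $\{2(1+\eta)\eta+2\}/n\le3/n$. Step 2 is therefore $(\eta\mu/2,0)$-DP, and hence $\eta\mu$-GDP. Step 3 uses total budget at most $\eta\mu$, and Step 5 uses $(1-2\eta)\mu$. Composition completes the proof. ∎

**Proof of Lemma 3.** The grid is finite, so fix $c$ and write $\psi=\psi_c$. By (6), $\lambda s=o(r)$, and in particular $\lambda\to0$.

*Step 1: removing $\beta$.* Write $b=\beta+\Delta\mathbf 1_j-tu$ and $b'=\beta+\Delta\mathbf 1_j+tv$ with $u,v\in\mathcal A$. With $A=x^\top(u+v)/2$, the argument of $\varphi$ in (5) is
$$W_{u,v,\Delta}=A\{e-\Delta x_j-t\,x^\top(v-u)/2\}=A(e-\Delta x_j)+\tfrac t4\{(x^\top u)^2-(x^\top v)^2\}.\tag{14}$$
Define
$$G(u,v)=\mathbb P_n\psi(W_{u,v,\Delta})+\lambda N(u)-\lambda N(v),\qquad G^+=G+h\,\mathbb P_n\psi(W_{u,v,\Delta})^2 .$$
We have $|N(b)-N(u)|\le s$ and $|N(b')-N(v)|\le s$. So the averaged values of $G$ and $G^+$ differ from $Z_c(\theta)$ and $Z_c^+(\theta)$ by at most $2\lambda s=o(r)$.

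*Step 2: the direction $a_c$.* Let $R(a)=\sigma^{-2}\mathbb E\int_0^{U_a}\psi$. Then
$$\nabla R(a)=\mathbb E\{x\,g(a^\top x)\},\qquad g(A)=\sigma^{-2}\mathbb E\{e\psi(Ae)\}=A\,\mathbb E\psi'(Ae),$$
where the last equality is Stein's identity. The Hessian $\sigma^{-2}\mathbb E\{xx^\top e^2\psi'(U_a)\}$ lies between $0$ and $\Sigma$. On any fixed ball it is bounded below by a positive multiple of the identity. To see this, restrict the expectation to $\{|a^\top x|\le C',\ |e|\le c/C'\}$ for a large constant $C'$. Also $R(a)\ge\gamma\|a\|_2-C$ and $R(\mathbf 1_j)\le C$.

Let $R_k=\min\{R(a):a\in\mathcal A,\ N(a)\le k\}$, which is bounded and nonincreasing in $k$. Put $k_\pm=(\log\omega)^{\pm1}/\lambda$. Since $\log(1/\lambda)$ is uniform on an interval of length $(\log\omega)/2$,
$$\mathbb E_\upsilon(R_{k_-}-R_{k_+})\le C\log\log\omega/\log\omega\to0 .$$
By Markov's inequality, $R_{k_-}-R_{k_+}=o(1)$ uniformly on a set of $\upsilon$ whose probability tends to one. Condition on such an $\upsilon$, and let $a^\circ=a_c$ attain $R_{k_-}$. Then $1\le\|a^\circ\|_2\le C$ and $\lambda N(a^\circ)\to0$. With (10), this gives $B_c\asymp M_c\asymp1$.

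The gradient $\nabla R(a^\circ)$ vanishes on the support of $a^\circ$ outside $j$. Hence
$$\mathbb E\{x_j\,g(x^\top a^\circ)\}=\nabla R(a^\circ)^\top a^\circ=B_c.\tag{15}$$
If $v\in\mathcal A$ and $N(v)\le k_+-k_-$, then $R\ge R_{k_+}$ on the line through $a^\circ$ and $v$. The upper bound on the Hessian then gives
$$|\nabla R(a^\circ)^\top(v-a^\circ)|\le C(R_{k_-}-R_{k_+})^{1/2}\|v-a^\circ\|_2=o(1)\|v-a^\circ\|_2.\tag{16}$$

*Step 3: the population game.* We show that, for a small fixed $t$ and uniformly in $v\in\mathcal A$,
$$\mathbb E\psi(W_{a^\circ,v,0})\le-\gamma\min(1,\|v-a^\circ\|_2^2)+\lambda N(v)/4+o(1).\tag{17}$$
Since $\lambda(k_+-k_-)\to\infty$ and $\psi$ is bounded, we may assume $N(v)\le k_+-k_-$.

For real $A$ and $\zeta$, let
$$K(A,\zeta)=\mathbb E\psi\{A(e+\zeta)\}=\int_0^\infty\psi(Ay)\{\phi_\sigma(y-\zeta)-\phi_\sigma(y+\zeta)\}\,dy,$$
where $\phi_\sigma$ is the density of $e$. This function is odd in each argument, and it is nonnegative and nondecreasing in each argument on $[0,\infty)^2$. Differentiating the density gives, uniformly in $A$,
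$$|\partial_\zeta K|\le C,\qquad|K(A,\zeta)-g(A)\zeta|\le C\zeta^2.\tag{18}$$
Put $a=(a^\circ+v)/2$, $A=x^\top a$ and $A^\circ=x^\top a^\circ$. The left side of (17) equals $-\mathbb EK\{A,t(A-A^\circ)\}$. We choose a large constant $C_1\ge\|a^\circ\|_2$ first, and then $t$.

Suppose $\|a\|_2>C_1$. The integrand $K\{A,t(A-A^\circ)\}$ is negative only if $A$ lies between $0$ and $A^\circ$, and then it is at least $-Ct|A^\circ|$. So its negative part has mean at most $C_2t$, with $C_2$ independent of $C_1$. For large $C_1$, (10) and Markov's inequality show that
$$|A|\ge\gamma_0C_1\ge1\qquad\text{and}\qquad|A^\circ|\le\gamma_0C_1/2$$
hold together with probability at least $\gamma_0/2$. On that event the integrand is at least $K(1,t\gamma_0C_1/2)$. By (18), this is at least $g(1)t\gamma_0C_1/4$ when $t$ is small. Choosing $C_1$ with $g(1)\gamma_0^2C_1/8\ge C_2+1$ gives $\mathbb EK\ge t$.

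Suppose $\|a\|_2\le C_1$. By (18), strong convexity of $R$ on this ball, and (16),
$$\mathbb EK\ge t\,\nabla R(a)^\top(a-a^\circ)-Ct^2\|a-a^\circ\|_2^2\ge t(\gamma-Ct)\|a-a^\circ\|_2^2-o(1).$$
Taking $t$ small proves (17).

*Step 4: localization.* Consider the functions $\psi(W_{u,v,\Delta})$ with $N(u)+N(v)\le k$, and the functions $\min\{1,(e-x^\top w)^2\}$ with $N(w)\le k$. Each family is a union of at most $p^k$ families with fixed support. Each of those is bounded and piecewise polynomial in at most $2k+1$ parameters. Apply Lemma 5(a) with deviation parameter $2(k+1)\omega^{1/4}\log p$, and take a union bound over supports and $k$. Since $\omega^{1/4}\log(p)/n\le\lambda\omega^{-1/4}$, with probability tending to one,
$$|\mathbb P_nf-\mathbb Ef|\le C\{(k+1)\lambda\omega^{-1/4}\}^{1/2}\le\lambda k/2+o(h)\tag{19}$$
for all $k\ge0$ and all such $f$.

By (18), $\mathbb E\psi(W_{u,v,\Delta})$ is Lipschitz in $\Delta$, uniformly in $u$ and $v$. By (14), $W_{u,v,0}-W_{a^\circ,v,0}$ does not depend on $v$, and its $L^1$ norm is at most $C\|u-a^\circ\|_2$ when $\|u-a^\circ\|_2\le1$. Also
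$$W_{v,u,0}(x,-e)=-W_{u,v,0}(x,e),\tag{20}$$
so the population payoff at $\Delta=0$ is antisymmetric.

Put $d(v)=\min(1,\|v-a^\circ\|_2^2)+\lambda N(v)$. These facts, with (17) and (19), give a deterministic $\iota\to0$ such that
$$G(u,v)\le-\gamma d(v)+Cd(u)^{1/2}+\iota,\qquad G(v,u)\ge\gamma d(v)-Cd(u)^{1/2}-\iota$$
for all $v$, all $u$ with $d(u)<1$, and all $|\Delta|\le h^{1/3}$. Enlarge $\iota$ so that the same bounds hold for $G^+$ and so that $Cd(a^\circ)^{1/2}\le\iota$.

Let $\mathcal N=\{u\in\mathcal A:d(u)\le\iota^{1/3}\}$. This set is nonrandom and contains $a^\circ$. We claim that restricting both players to $\mathcal N$ leaves $\inf_u\sup_vG$ unchanged. First, $\sup_vG(a^\circ,v)\le2\iota$, while $G(u,a^\circ)\ge3\iota$ if $d(u)>5\iota/\gamma$. So only those $u$ with $d(u)\le5\iota/\gamma$ matter, in either game. For such $u$, every $v\notin\mathcal N$ and large $n$,
$$G(u,v)\le-\gamma\iota^{1/3}+C\iota^{1/2}<-2\iota\le G(u,a^\circ).$$
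This proves the claim. The same argument applies to $\sup_v\inf_u$ and to $G^+$. From now on both players are restricted to $\mathcal N$.

*Step 5: the restricted game.* We have $(1+2/\lambda)\log p=o(n)$. By Lemma 5(b), there is an event depending only on $X$, with probability tending to one, on which $\mathbb P_n(x^\top w)^2\le C\|w\|_2^2$ whenever $\|w\|_0\le1+2/\lambda$. We work on this event.

Put $W^\circ=A^\circ e$ and $\iota_1=\iota^{1/6}+h^{1/3}$. For $u,v\in\mathcal N$ and $|\Delta|\le h^{1/3}$, write $W=W_{u,v,\Delta}$ and $A=x^\top(u+v)/2$. By (14) and the Cauchy–Schwarz inequality,
$$\mathbb P_n(A-A^\circ)^2\le C\iota_1^2,\qquad\mathbb P_n|W-W^\circ|\le C\iota_1\{1+(\mathbb P_ne^2)^{1/2}\}.\tag{21}$$
The function $\psi'$ is bounded and Lipschitz. Splitting according to whether $|A^\circ|>\iota_1^{-1/4}$ gives
$$\mathbb P_n\{A\psi'(W)-A^\circ\psi'(W^\circ)\}^2\le\Gamma,\tag{22}$$
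where
$$\Gamma=C\iota_1^{1/2}\{1+(\mathbb P_ne^2)^{1/2}\}+2\,\mathbb P_n(A^\circ)^2\,1\{|A^\circ|>\iota_1^{-1/4}\}.$$
The bound $\Gamma$ does not depend on $(u,v,\Delta)$. It is continuous in the errors, and $\mathbb E\Gamma\to0$.

Given $X$, let $F(e_1,\dots,e_n)$ be the averaged value of $G-\mathbb P_n\psi(W^\circ)$ at $\Delta=0$. For each $(u,v)$, the gradient of this payoff in the errors has squared norm at most $\Gamma/n$, by (22). Infima and suprema preserve Lipschitz constants on balls, so $\|\nabla F\|_2^2\le\Gamma/n$ almost everywhere. By (20), negating the errors turns the $\inf\sup$ value into minus the $\sup\inf$ value. Hence $F$ is odd and has conditional mean zero. The Gaussian Poincaré inequality gives
$$\mathbb E(F^2\mid X)\le\sigma^2\,\mathbb E(\Gamma\mid X)/n,$$
so $F=o_P(n^{-1/2})$.

By (22), the law of large numbers and (15),
$$\partial_\Delta G=-\mathbb P_n\{x_jA\psi'(W)\}=-B_c+o_P(1),$$
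uniformly in $(u,v,\Delta)$. By (21), $G^+-G=h\{M_c+o_P(1)\}$ uniformly. Uniform bounds on a change of payoff pass to the values. Together with Step 1, this proves (7).

*Step 6: the function $Q$.* Let $q(w)=\mathbb E\min\{1,(e-x^\top w)^2\}$. The function
$$\zeta\mapsto\mathbb E\min\{1,(e-\zeta)^2\}=\int_0^1\mathbb P(|e-\zeta|>\sqrt y)\,dy$$
is even, is increasing in $|\zeta|$, and has positive second derivative at zero. With (10), this gives
$$\gamma\min(1,\|w\|_2^2)\le q(w)-q(0)\le C\|w\|_2 .$$
By (19) and $N(b)\ge N(b-\beta)-s$, we get $Q(\theta)\ge q(0)+\gamma\min(1,\Delta^2)-o(h)$. Taking $b=\beta+\Delta\mathbf 1_j$ gives $Q(\theta)\le q(0)+C|\Delta|+o(h)$. These two bounds imply (8). ∎

**Proof of Theorem 2.** Condition on $\upsilon$ as in Lemma 3.

*The pilot.* By (7) and (8), there is $Y=O_P(1)$ such that, with probability tending to one,

- $T(\theta)\le Yr$ for $|\Delta|\le r$;
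- $T(\theta)\ge\gamma|\Delta|-Yr$ for $|\Delta|\le h^{1/3}$;
- $T(\theta)\ge h\ge2Yr$ for $|\Delta|>h^{1/3}$.

At least $nr$ grid points satisfy $|\Delta|\le r$, and $n\mu\ge1/r$. Summing the weights in Step 2 of the algorithm gives, for $K\ge4Y/\gamma$,
$$\mathbb P(|\tilde\theta-\beta_j|>Kr\mid D)\le Ce^{-K/C}+Cr^{-1}e^{-h/(Cr)}.$$
Since $h\ge r^{1/2}$, the last term tends to zero. Thus $\tilde\theta-\beta_j=O_P(r)$.

*Coverage.* The noise in Step 3 is $O_P\{(nh\mu)^{-1}\}=o_P(1)$. By (7), $\hat B_c=B_c+o_P(1)$ and $\hat M_c=M_c+o_P(1)$. Hence $\hat q_c/q_c\to1$ in probability, where $q_c\asymp r$ is the quantile computed from $B_c$ and $M_c$.

The $\upsilon_c$ are independent and have bounded densities, so near-ties among the numbers $(1+\eta\upsilon_c)q_c$ have vanishing probability. With probability tending to one, $\hat c$ therefore equals the minimizer of these numbers. That minimizer is independent of the data and of the final noise. For this value of $c$, (7) gives
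$$\hat\theta-\beta_j=\{\mathbb P_n\psi_c(U_{a_c})+\nu_c\xi\}/B_c+o_P(r).$$
The summands are bounded and centered, with variance $M_c\asymp1$. By the Berry–Esseen theorem, the leading term is within $o(1)$ of $\{(M_c/n)^{1/2}G_0+\nu_c\xi\}/B_c$ in Kolmogorov distance. The latter variable has density at most $C/r$. So the coverage tends to $1-\alpha$.

*Length.* In this part, constants depend only on $L$. We have $q_c=zV_c^{1/2}$ with $V_c=(M_c/n+\nu_c^2)/B_c^2$. It suffices to prove
$$\min_{c\in\mathcal C}V_c\le(1+C\eta)/\mathcal I_p.\tag{23}$$
Let $m(c)=\min_{a\in\mathcal A}\mathbb EH_c(U_a)$. Let $a^*$ attain $\mathcal I_p$, and put $c^*=c(a^*)$. The maximizer in Lemma 1(a) is unique. By Danskin's theorem, $a^*$ is thus a stationary point on $\mathcal A$ of the convex function $a\mapsto\mathbb EH_{c^*}(U_a)$, and hence a minimizer. With (11), we obtain
$$\sigma^4\mathcal I_p/n=m(c^*)-\kappa c^{*2}\ge m(c^*)/2.\tag{24}$$

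Fix $c\in\mathcal C$, and write $U=U_{a_c}$, $\psi=\psi_c(U)$ and $\rho=\min(1,c^*/c)$. Since $\psi$ lies between $[U]_c$ and $U$, we have $2U\psi-\psi^2\ge H_c(U)$. Therefore
$$\frac{(1+\eta)^2}{(1-2\eta)^2}\,\frac{\sigma^4}{nV_c}\ \ge\ \frac{(\mathbb EU\psi)^2}{\mathbb E\psi^2+\kappa c^2}\ \ge\ 2\rho\,\mathbb EU\psi-\rho^2(\mathbb E\psi^2+\kappa c^2)\ \ge\ \rho\,m(c)-\kappa c^{*2}.$$
By (24), it remains to find $c\in\mathcal C$ with $\rho\,m(c)\ge(1-C\eta)m(c^*)$. There are three cases.

- If $\eta\le c^*\le\max\mathcal C$, take $c\in[c^*,(1+\eta)c^*]$ and use the monotonicity of $m$.
- If $c^*<\eta$, take $c=\eta$. Use $H_\eta(u)\ge2\eta|u|-\eta^2$, $H_{c^*}(u)\le2c^*|u|$, and $\mathbb E|U_a|\ge1/C$ on $\mathcal A$.
- If $c^*>\max\mathcal C$, take $c=\max\mathcal C\ge1/\eta$. A vector $a$ attaining $m(c)$ has $\mathbb EH_1(U_a)\le\mathbb EU_{\mathbf 1_j}^2$, so $\|a\|_2\le C$. Then $m(c)\ge\mathbb EU_a^2-\eta\,\mathbb E|U_a|^3\ge(1-C\eta)\mathbb EU_a^2\ge(1-C\eta)m(c^*)$.

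This proves (23) and the theorem. ∎

**Proof of Theorem 3.** *Nuisance estimates.* We use noisy iterative hard thresholding (Cai et al., 2021), with the peeling step of Dwork et al. (2021). Split the first $\lfloor\eta n\rfloor$ records into $2\lceil C\log n\rceil$ batches of size $n_1\asymp n/\log n$. Use half of the batches for the target $b^*=\beta$ and half for $b^*=w_j$.

Start at $b=0$. On a fresh batch, average $x(x^\top b-y)$ or $xx^\top b-\mathbf 1_j$, respectively, after clipping each entry at $C\log(np)$. Let $v$ be $b$ minus $L^{-2}$ times this average. Select $k=\min(p,\lceil Cs\rceil)$ coordinates by repeated report-noisy-max on the $|v_l|$. Release their values with Laplace noise and set the other coordinates to zero, obtaining the next iterate $b^+$. Give each of these $2k$ operations pure privacy parameter $\mu/(2\sqrt{2k})$. By Lemma 4, each batch is used in a $\mu$-GDP way.

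Let $v^\circ=b-L^{-2}\Sigma(b-b^*)$, so that $\|v^\circ-b^*\|_2\le(1-L^{-3})\|b-b^*\|_2$. While $\|b\|_2$ stays bounded, sub-exponential tail bounds give the following with probability $1-O(1/n)$ per iteration. No clipping occurs, and $\|v-v^\circ\|_\infty$ plus the largest absolute Laplace variable is at most
$$\varrho=C\{\log(np)/n_1\}^{1/2}+C\sqrt k\,\log^2(np)/(n_1\mu).$$
If $k<p$, at least $k-s$ selected coordinates lie outside the support of $b^*$. So every unselected $l$ has $|v_l^\circ|\le\|v^\circ-b^*\|_2/\sqrt{k-s}+2\varrho$. Applying this to the at most $s$ unselected coordinates in the support gives
$$\|b^+-b^*\|_2\le\{1+\sqrt{s/(k-s)}\}\,\|v^\circ-b^*\|_2+3\sqrt k\,\varrho .$$
If $k=p$, the same bound holds with the factor in braces replaced by one. The iteration is therefore a contraction up to the last term, and the iterates stay bounded. By (9), the outputs $\tilde\beta$ and $\tilde w$ have squared errors $O_P(k\varrho^2+1/n)=o_P(r)$. So does $\tilde a=\tilde w/\tilde w_j$ as an estimate of $a^\circ=w_j/\Omega_{jj}$. If $\tilde w_j=0$, set $\tilde a=\mathbf 1_j$.

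*The interval.* Run Algorithm 1 on the remaining records, with any $\omega\to\infty$ and with
$$Z[\varphi](\theta)=\mathbb P_n\varphi\big(x^\top\tilde a\,\{y-x^\top\tilde\beta-(\theta-\tilde\beta_j)x_j\}\big),\qquad Q(\theta)=|\theta-\tilde\beta_j| .$$
The sensitivity bounds are unchanged. The stages use disjoint records, so the procedure is $\mu$-GDP. Property (8) holds because $\tilde\beta_j-\beta_j=o_P(h)$.

For (7), take $a_c=a^\circ$. By (3), $\nabla R(a^\circ)$ vanishes outside coordinate $j$, so (15) holds. Condition on the first stage, and let $w$ be $\tilde\beta-\beta$ with its $j$th entry set to zero. Let $W$ be the argument of $\varphi$. At $\Delta=0$, (18) shows that $\psi(W)-\psi(W^\circ)$ has mean
$$-\mathbb EK(x^\top\tilde a,x^\top w)=-\{\nabla R(\tilde a)-\nabla R(a^\circ)\}^\top w+O(\|w\|_2^2)=o_P(r),$$
and its variance is $o_P(1)$. With $A=x^\top\tilde a$, the left sides of (21) are $o_P(1)$ uniformly in $|\Delta|\le h^{1/3}$, by Markov's inequality. The slope and second moment then follow as in Step 5, and (7) holds.

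The proof of Theorem 2 now applies. By (2), setting aside $\eta n$ records multiplies $\mathcal I_p$ by at least $(1-\eta)^2$. ∎

### A.3 Proof for pure and approximate privacy

**Proof of Theorem 4.** The pure privacy parameters of Steps 2, 3 and 5 sum to at most $\varepsilon$. The pilot and coverage arguments for Theorem 2 apply unchanged to Laplace $\xi$.

If $n\varepsilon^2\to\infty$, then $\nu_c=o(n^{-1/2})$, so $q_c\sim zV_c^{1/2}$. In this case $\mathcal I_p\sim n/(\sigma^2\Omega_{jj})$ by Lemma 1(b). If $n\varepsilon^2\to0$, the Laplace term dominates and $q_c\sim\log(1/\alpha)V_c^{1/2}$. Both length bounds now follow from (23).

For the converse, take $a$, $\tau$, $P_0$ and $P_1$ as in the proof of Theorem 1. Let $P_{1/2}$ be the law under $\beta+\tau a/2$. For $i\in\{0,1\}$, Lemma 1(b) gives
$$\mathrm{TV}(P_i,P_{1/2})\le\tau\,\mathbb E|U_a|/(4\sigma^2)=(u+o(1))/(n\varepsilon).$$
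Couple $D\sim P_i^n$ and $D'\sim P_{1/2}^n$ maximally, record by record. Since $\varepsilon\to0$, their Hamming distance satisfies $\varepsilon H\le u+o_P(1)$. Iterating Definition 1 gives
$$\mathbb P(\mathcal M(D)\in E)\ge e^{-\varepsilon H}\,\mathbb P(\mathcal M(D')\in E)-H\delta .$$
As $\delta=o(\varepsilon)$, it follows that $P_i^n(\mathcal M\in E)\ge e^{-u}P_{1/2}^n(\mathcal M\in E)-o(1)$.

Apply this to $E$ with $i=0$ and to its complement with $i=1$. We obtain (12), and hence (13), with $e^{-u}$ in place of $2\Phi(-u)$. Since $e^{-u}>\alpha$ for every $u<\log(1/\alpha)$, the result follows. ∎

## Appendix B. Standard Tools

**Lemma 4** (Dwork and Roth, 2014; Dong et al., 2022).

*(a) Adding $S\xi/m$ to a statistic of sensitivity $S$ is $m$-GDP for standard normal $\xi$, and is $(m,0)$-DP for standard Laplace $\xi$.*

*(b) Suppose each score $T(\theta)$ has sensitivity $S$. Sampling $\theta$ with probability proportional to $\exp\{-\varepsilon T(\theta)/(2S)\}$ is $(\varepsilon,0)$-DP. So is reporting the maximizer after adding independent Laplace noise of scale $2S/\varepsilon$ to the scores.*

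*(c) Under adaptive composition, pure privacy parameters add and squared GDP parameters add. Post-processing preserves both guarantees.*

*(d) An $(\varepsilon,0)$-DP algorithm is $2\varepsilon$-GDP.*

For (d), compare $\min\{e^\varepsilon x,1-e^{-\varepsilon}(1-x)\}$ with the concave function $\Phi\{\Phi^{-1}(x)+2\varepsilon\}$. It suffices to check the kink $x=(1+e^\varepsilon)^{-1}$, where the claim is the elementary inequality $\Phi(-\varepsilon)\le(1+e^\varepsilon)^{-1}$.

**Lemma 5.**

*(a) Let $\mathcal F$ be a uniformly bounded family indexed by $d$ real parameters. Suppose its subgraphs are described by a bounded number of polynomial inequalities of bounded degree in those parameters. For every deviation parameter $y>0$, with probability at least $1-e^{-y}$,*
$$\sup_{f\in\mathcal F}|\mathbb P_nf-\mathbb Ef|\le C\{(d+y)/n\}^{1/2}.$$

*(b) Under Condition 1, if $k\log p=o(n)$, then with probability tending to one, $\mathbb P_n(x^\top w)^2\le C\|w\|_2^2$ for all $w$ with $\|w\|_0\le k$.*

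*(c) If $\mathbf e\sim N(0,\sigma^2I_n)$ and $F$ is locally Lipschitz, then $\mathrm{Var}\,F(\mathbf e)\le\sigma^2\mathbb E\|\nabla F(\mathbf e)\|_2^2$.*

Part (a) combines the $O(d)$ bound on VC dimension of Goldberg and Jerrum (1995), Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996), and the bounded differences inequality. Part (b) is Bernstein's inequality with a union bound over supports and nets. Part (c) is the Gaussian Poincaré inequality.
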